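# The Value of Robustness in Power Control Games on Geometric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who guard against errors in their measured interference sometimes reach a better equilibrium than users who do not. We determine the size of this effect, up to constant factors, for the water-filling game on geometric networks. These networks have comparable links, bounded density and a path-loss exponent above the dimension, and their positions are otherwise arbitrary.

For each such network, we give a formula for the largest worst-case sum rate at a robust Nash equilibrium (RNE). The maximum is over all monotone uncertainty regions that are common to the users and act separately on each sub-channel. With at least $\log \mathrm{SNR}$ sub-channels, one multiplicative margin attains this value at every stable RNE, and stable RNEs exist when the cross gains are reciprocal. For $N$ users, the price of anarchy thereby falls from $\Theta(\log \mathrm{SNR})$ to $\Theta(\min\{\log N,\log\log \mathrm{SNR}\})$, and no region in this class does better. The gain can be of order $\log \mathrm{SNR}$ even when the nominal equilibrium is unique.

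A distributed algorithm reaches the same sum rate, up to a constant factor, in $O(\log\log \mathrm{SNR})$ rounds. For reciprocal networks with bounded total coupling and no geometry, a common margin gives a stable RNE whose actual sum rate is within a factor $O(\log\log \mathrm{SNR})$ of the optimum.

**Index Terms:** Robust game theory, iterative water-filling, price of anarchy, interference channels.

## I. Introduction

Iterative water-filling [2] allows transmitter-receiver pairs to share a band using only local measurements. Its main weakness is inefficiency. Even with two users, the sum rate at the Nash equilibrium (NE) can fall short of the optimum by an unbounded factor [3].

Robust games [4] were brought to this problem to protect users against measurement errors, and were then observed to raise the sum rate in some networks [5], [6], [7]. Parsaeefard, Sharafat and van der Schaar [1] proposed to exploit this. In their opportunistic algorithm, users pretend to be uncertain and enlarge a common uncertainty region while the social utility improves. Their analysis associates a unique NE with a loss and multiple NEs with a possible gain, and it offers a local sufficient condition for a gain.

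This leaves four questions: 1) Which networks benefit from robustness, and by how much? 2) Which uncertainty region is best? 3) How close to the social optimum can robustness bring selfish users? 4) How can the users find the right amount of uncertainty?

We answer these questions, up to constant factors, for the geometric networks defined in Section II. Give each subset of users a value, by summing the logarithmic distances from its members to their nearest neighbors in the subset. Under weak coupling, the NE attains the value of the set of all users. The social optimum attains the value of the best subset. Our main result is that common, monotone, per-sub-channel uncertainty attains the value of the best *maximal separated* subset, and no more. The price of anarchy follows by comparing these three values. As in [1], the robust users are credited only with their worst-case rates, so the result includes the full cost of their caution.

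The closest work is [5]–[7]. The multiplicative region that we use comes from [5], [6], where simulations show gains and attribute them to more orthogonal allocations. Anandkumar *et al.* [7] prove a drift toward frequency division, and an improved sum rate, for certain two-user channels. We know of no earlier bound on the efficiency of robust water-filling for many users. In routing, overestimating congestion can lower a price of anarchy that is already constant [8], [9], and a related effect has been observed in aggregative games [10].

Games in which links succeed or fail at a fixed threshold on the signal-to-interference-plus-noise ratio (SINR) are analyzed in [11], [12]. Kesselheim [13] gives a centralized $O(\log N)$ approximation for flexible rates and arbitrary link lengths. We borrow the grouping of users by SINR scale used there. Hierarchical networks similar to our extremal example give a logarithmic gain from transmitter cooperation in [14].

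Sections II and III define the nominal and robust games. Section IV contains the main result, and Section V derives the price of anarchy. Section VI gives the algorithm, Section VII drops the geometry, and Section VIII concludes.

## II. System Model

We consider the power control game of [1] without spectral masks. A set $\mathcal N$ of $N\ge2$ users shares $K\ge2$ sub-channels. After rescaling each user's power, the strategy space of user $n$ is
$$\mathcal A_n=\Big\{\mathbf a_n\in\mathbb R_+^K:\ \sum_k a_n^k\le K\Big\}.$$
Its observation on sub-channel $k$ and its utility are
$$f_n^k=y_n^k+\sum_{m\ne n}x_{nm}^ka_m^k,\qquad v_n=\sum_k\log\Big(1+\frac{a_n^k}{f_n^k}\Big),$$
where $x_{nm}^k\ge0$ are normalized cross gains, $y_n^k>0$ is normalized noise, and logarithms are natural. We write $v^*$ for the social utility $\sum_nv_n$ at a NE, and $v^{\rm opt}$ for its maximum over all feasible profiles.

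The *coupling* of the network is
$$\kappa=\max_n\Big(\max_ky_n^k+\sum_{m\ne n}\max_kx_{nm}^k\Big).$$
The network is *weakly coupled* if $\kappa\le1/4$, and *reciprocal* if $x_{nm}^k=x_{mn}^k$ for all $n,m,k$.

Fix a dimension $D$, an exponent $\alpha>D$ and a constant $\Lambda\ge1$. A network is *geometric*, with SNR $S\ge e^e$, if the following hold.

**A1)** The users have positions in $\mathbb R^D$ with mutual distances $d_{nm}\ge1$.

**A2)** $\Lambda^{-1}\le x_{nm}^k\,d_{nm}^{\alpha}\le\Lambda$ for all $n\neq m$ and all $k$.

**A3)** $\Lambda^{-1}\le S\,y_n^k\le\Lambda$ for all $n$ and $k$.

These assumptions describe links of comparable length and power. The factor $\Lambda$ allows bounded fading, asymmetric gains and strong interference between neighbors, so the NE need not be unique.

Positive constants $c,C$ depend only on $\alpha,D,\Lambda$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. We set
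$$\ell=\log S,\qquad \tau_{nm}=\alpha\log d_{nm},\qquad \eta=1-D/\alpha .$$

**Remark 1.** Let the points of $P\subset\mathbb R^D$ be at least $\rho$ apart, and let $r\ge\rho/3$. Comparing volumes shows that a ball of radius $r$ contains at most $(5r/\rho)^D$ of them. Summing over dyadic shells gives, for every point $\xi$,
$$\sum_{\xi'\in P:\ \|\xi'-\xi\|\ge r}\|\xi'-\xi\|^{-\alpha}\le C\rho^{-D}r^{D-\alpha}.\tag{1}$$
In particular, $\kappa\le C$ in every geometric network.

## III. Robust Games

A robust user maximizes its smallest utility over an uncertainty region around its observation. We call this smallest value its *guaranteed* utility $\widetilde u_n$, and write $\widetilde u=\sum_n\widetilde u_n$. An RNE is a NE of the game with utilities $\widetilde u_n$. Every region contains the true observation, so $\widetilde u_n\le v_n$.

The main region in [1] is a Euclidean ball of fixed radius. At low interference, a common ball never improves a guaranteed utility.

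**Proposition 1.** In any network with $\kappa\le1/2$, the NE is unique. If each user's region consists of the positive vectors within Euclidean distance $\varepsilon$ of $\mathbf f_n$, then $\widetilde u_n\le v_n^*$ for every user at every RNE.

*Proof:* See Appendix A.

We therefore let the size of the region depend on the observation. On sub-channel $k$, user $n$ guards against all values in $(0,G_n^k(f_n^k)]$, where $G_n^k$ is continuous and nondecreasing and $G_n^k(f)\ge f$. Then
$$\widetilde u_n=\sum_k\log\Big(1+\frac{a_n^k}{G_n^k(f_n^k)}\Big).$$
We speak of *common regions* when $G_n^k=G^k$ for all $n$. A *margin* $\beta=1+\varepsilon$ is the choice $G(f)=\beta f$ of [5], [6].

The best response is
$$a_n^k=\big[\mu_n-G_n^k(f_n^k)\big]^+,\qquad\sum_ka_n^k=K.\tag{2}$$
It is continuous, so an RNE exists by Brouwer's theorem. The water level always satisfies $\mu_n\ge1$. If user $n$ has no uncertainty on at least $K/2$ sub-channels, then $K\ge K\mu_n/2-K\kappa$, and hence
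$$\mu_n\le\bar\mu:=2+2\kappa.\tag{3}$$

In a frequency-flat network with one margin on all sub-channels, the uniform allocation is always an RNE. For large margins it is unstable, and we need to exclude such equilibria.

Consider an RNE with margins $\beta^k$. Let $T_n$ be the support of $\mathbf a_n$, and let $\Pi_n$ be the orthogonal projector onto the vectors that are supported on $T_n$ and sum to zero. Put
$$\mathbf J_{nm}=-\Pi_n\,\mathrm{diag}(\beta^kx_{nm}^k)_{k=1}^K .$$

**Definition 1.** The RNE is *stable* if $\mathbf J_{nm}\mathbf J_{mn}$ has spectral radius at most one for all $n\ne m$.

When no unused sub-channel lies exactly at the water level, $\mathbf J_{nm}$ is the Jacobian of (2) with respect to $\mathbf a_m$. Definition 1 is then necessary for Lyapunov stability when two users alternate their updates.

**Lemma 1.**

1) Consider a stable RNE with a common margin $\beta$ on all sub-channels. Suppose that $\beta x_{nm}^k\ge3$ and $\beta x_{mn}^k\ge3$ for all $k$, and that $|T_n|,|T_m|\ge2$. Then $T_n\cap T_m=\emptyset$.

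2) In a reciprocal network with common margins $\beta^k$, every minimizer of
$$\Phi(\mathbf a)=\sum_{n,k}\Big[\tfrac12(a_n^k)^2+\beta^ka_n^k\Big(y_n^k+\tfrac12\sum_{m\ne n}x_{nm}^ka_m^k\Big)\Big]$$
over the profiles that use all the power is a stable RNE.

*Proof:* See Appendix B. The potential $\Phi$ is the standard one for symmetric water-filling games [15].

## IV. RNE Analysis: Social Utility

In Sections IV–VI, all networks are geometric.

### A. The NE and the Social Optimum

For $Z\subseteq\mathcal N$ and $n\in Z$, define the gap of $n$ and the value of $Z$ by
$$g_Z(n)=\min\Big\{\ell,\ \min_{m\in Z\setminus\{n\}}\tau_{nm}\Big\},\qquad V(Z)=\sum_{n\in Z}\big(1+g_Z(n)\big).$$
A set is *$t$-separated* if $\tau_{nm}\ge t$ for all of its pairs. A *$t$-net* is a $t$-separated set that is maximal under inclusion. Every user is at distance less than $e^{t/\alpha}$ from some member of a $t$-net. Let
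$$V_0=V(\mathcal N),\qquad V_{\rm net}=\max_{t\ge0}\ \max_{t\text{-nets }Z}V(Z),\qquad V_{\max}=\max_{Z\subseteq\mathcal N}V(Z).$$
Since $\mathcal N$ is a $0$-net, $N\le V_0\le V_{\rm net}\le V_{\max}$. If $p(t)$ is the largest size of a $t$-separated set, then
$$(1+t)\,p(t)\le V_{\rm net}\qquad(0\le t\le\ell).\tag{4}$$

**Lemma 2.**

1) Let $n\in Z$. Suppose that on at least $K/3$ sub-channels, user $n$ has no uncertainty and all users outside $Z$ are silent. Then its best response gives $\widetilde u_n\ge cK(1+g_Z(n))$.

2) Every NE has $v^*\ge cKV_0$. Under weak coupling, $v_n^*\asymp K(1+g_{\mathcal N}(n))$, and so $v^*\asymp KV_0$.

3) $v^{\rm opt}\asymp KV_{\max}$.

*Proof:* See Appendix C.

### B. The RNE

We draw margins from the set
$$\mathcal B=\{1\}\cup\big\{\exp\big((5/4)^j\big):\ j=0,1,\dots,\ (5/4)^j\le\ell\big\},$$
which has $O(\log\log S)$ elements. Every interval $[b,5b/4]\subseteq[1,\ell]$ contains $\log\beta$ for some $\beta\in\mathcal B$.

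A margin $\beta$ separates users whose cross gains are well above $1/\beta$, but it also divides every guaranteed SINR by $\beta$. To obtain a net gain, we look for tight clusters whose outside interference is far below $1/\beta$. The next lemma shows that every network with $V_{\rm net}\gg N$ has enough of them at a single scale.

**Lemma 3.** For every $B\ge3$ there is a constant $C_B$, depending also on $\alpha,D,\Lambda$, with the following property. If $V_{\rm net}>C_BN$, then there are $\beta\in\mathcal B$, disjoint nonempty sets $\mathcal C_i\subseteq\mathcal N$ and numbers $\gamma_i\ge B$ such that:

1) $\beta x_{nm}^k\ge B$ for all distinct $n,m\in\mathcal C_i$ and all $k$;

2) $\beta F(\mathcal C_i)\le e^{-\gamma_i}$, where $F(\mathcal C)=\Lambda/S+\sum_{m\notin\mathcal C}\max_{n\in\mathcal C,\,k}x_{nm}^k$;

3) $|\mathcal C_i|\le\ell/4$ and $\sum_i\gamma_i\ge V_{\rm net}/C_B$.

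*Proof:* See Appendix D.

**Theorem 1.** In every geometric network:

1) If $K\ge\log S$, there is $\beta\in\mathcal B$ such that, with margin $\beta$ for all users and sub-channels, every stable RNE satisfies $\widetilde u\ge cKV_{\rm net}$.

2) For every $K$ and all common regions, every RNE satisfies $\widetilde u\le CKV_{\rm net}$.

*Proof:* See Appendix E.

**Remark 2.** Lemma 1 provides a stable RNE only in reciprocal networks. Theorem 3 below provides an RNE with $\widetilde u\ge cKV_{\rm net}$ in every geometric network and for every $K\ge2$. Therefore
$$\sup_{\text{common regions}}\ \sup_{\text{RNEs}}\ \widetilde u\ \asymp\ KV_{\rm net}.$$
Under weak coupling, the largest factor by which common regions can raise the social utility is thus of order $V_{\rm net}/V_0$.

### C. Numerical Example

Take two users with $x_{12}^k=x_{21}^k=1/8$ and $y_n^k=1/S$, and let $K$ be even. The unique NE is uniform, and $v^*<2K\log9<4.4K$ at every SNR.

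With $\beta=9$, let each user put power $2$ on its own half of the band. Its water level is $2+9/S$, and its worst-case observation on the other half is $9/4+9/S$. This profile is therefore an RNE, and it is stable because the supports are disjoint.

Its guaranteed social utility is $K\log(1+2S/9)$. This is about $7.7K$ at $40$ dB and grows without bound. Both users gain, although the NE is unique.

## V. Effects of Robustness on the Price of Anarchy

Let $L=\min\{\log N,\log\log S\}$.

**Theorem 2.**

1) In every geometric network, every NE has $v^*\ge c\,v^{\rm opt}/\log S$. This order is attained with two users.

2) If $K\ge\log S$, then with the margin of Theorem 1, every stable RNE has $\widetilde u\ge c\,v^{\rm opt}/L$.

3) For every integer $J\ge2$ and every $K$, there is a weakly coupled, reciprocal geometric network with $\log N\asymp\log\log S\asymp J$ in which, for all common regions, every RNE has $\widetilde u\le C\,v^{\rm opt}/L$.

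*Proof:* See Appendix F.

The factor $L$ arises because different parts of a network may need different margins. It disappears if a designer who knows the positions may assign margins individually, since such margins can act as a schedule. Fix a set $\mathcal Q$ of $\lfloor K/2\rfloor$ sub-channels.

**Proposition 2.** Every geometric network has user-dependent margins on $\mathcal Q$ for which every RNE satisfies $\widetilde u\ge c\,v^{\rm opt}$.

*Proof:* Let $V(Z)=V_{\max}$. Give the users outside $Z$ the margin $\Lambda\bar\mu S$ on $\mathcal Q$, and use no other uncertainty. By A3 and (3), these users are silent on $\mathcal Q$. Since $|\mathcal Q|\ge K/3$, parts 1) and 3) of Lemma 2 give the claim. ∎

## VI. Distributed Algorithms

In the example of Section IV-C, the best responses are contractions for $\beta<8$. The RNE is then uniform, and $\widetilde u$ decreases in $\beta$. A search that stops at the first decrease, as in [1], would miss the gain.

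The algorithm in Table I tries every margin in $\mathcal B$. It applies the margin only on $\mathcal Q$, so that users who yield there can spend their power elsewhere.

**Table I. Opportunistic Algorithm**

| Step | Action |
|---|---|
| For each $\beta\in\mathcal B$ | 1) All users set their powers to zero and adopt margin $\beta$ on $\mathcal Q$, with no uncertainty elsewhere. |
| | 2) The users apply (2) once each, one at a time, in any order. |
| | 3) They store their allocations and exchange the values $\widetilde u_n$. |
| Output | The stored profile with the largest $\widetilde u$. |

**Theorem 3.** For every geometric network with $K\ge2$, there is $\beta\in\mathcal B$ such that the game with margin $\beta$ on $\mathcal Q$ has the following properties.

1) Start from zero power and let the users update one at a time, in any order. Once each user has updated, $\widetilde u\ge cKV_{\rm net}$ holds, and it continues to hold after all further updates.

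2) Some RNE satisfies $\widetilde u\ge cKV_{\rm net}$.

3) At every RNE, each user has $\widetilde u_n\ge cK(1+g_{\mathcal N}(n))$. Under weak coupling, this is a constant fraction of its utility at the NE.

*Proof:* See Appendix G.

Hence Table I returns a profile with $\widetilde u\ge cKV_{\rm net}\ge c\,v^{\rm opt}/L$ after $O(\log\log S)$ rounds, without knowledge of the positions. This profile need not be an RNE, and part 1) holds whether or not the updates converge.

## VII. Networks Without Geometry

Without A1–A3, we obtain the same order in $S$ for a weaker statement. It concerns one stable RNE, and the rates actually achieved there.

**Theorem 4.** Consider a reciprocal network with $\kappa\le\kappa_0$ and $y_n^k\ge1/S$ for all $n,k$, where $S\ge e^e$. There are a set of at most $K/2$ sub-channels and a common margin on that set such that some stable RNE satisfies
$$\sum_nv_n\ge\frac{c\,v^{\rm opt}}{\log\log S}.$$
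Here $c$ depends only on $\kappa_0$.

*Proof:* See Appendix H.

## VIII. Conclusions

In a geometric network, the best guaranteed social utility that common regions can produce is of order $KV_{\rm net}$, and a multiplicative margin attains it. With $K\ge\log S$, this lowers the price of anarchy over stable equilibria from order $\log S$ to order $\min\{\log N,\log\log S\}$. Under weak coupling, the possible gain is determined by how the users are clustered, and it can be large although the NE is unique.

We have not optimized the constants, and the best margin can be as large as a power of $S$. Links of very different lengths and networks of unbounded density are outside the scope of Theorems 1–3.

## Appendix A: Proof of Proposition 1

Water-filling against $\mathbf f$ is the Euclidean projection of $-\mathbf f$ onto a simplex [16], so it is nonexpansive. Let $\widetilde{\mathbf a}$ be an RNE and $\mathbf a^*$ a NE.

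The worst error may be taken nonnegative, and the utility is concave in the power and convex in the error. By the minimax theorem, $\widetilde{\mathbf a}_n$ water-fills against $\mathbf f_n(\widetilde{\mathbf a})+\boldsymbol\delta_n$ for some $\|\boldsymbol\delta_n\|\le\varepsilon$.

Let $\Delta=\max_n\|\mathbf f_n(\widetilde{\mathbf a})-\mathbf f_n(\mathbf a^*)\|$. Then $\|\widetilde{\mathbf a}_m-\mathbf a_m^*\|\le\Delta+\varepsilon$ for all $m$. Hence $\Delta\le(\Delta+\varepsilon)/2$, that is, $\Delta\le\varepsilon$. Taking $\varepsilon=0$ proves uniqueness. In general, $\mathbf f_n(\mathbf a^*)$ lies in the region of user $n$, so
$$\widetilde u_n\le v_n(\widetilde{\mathbf a}_n,\mathbf f_n(\mathbf a^*))\le v_n^*.\qquad∎$$

## Appendix B: Proof of Lemma 1

1) Suppose that $T=T_n\cap T_m$ is nonempty. The matrix $\mathbf J_{nm}\mathbf J_{mn}$ has rank at most $|T|$, and its trace is
$$\sum_{j,k\in T}[\Pi_n]_{jk}[\Pi_m]_{kj}\,\beta^2x_{nm}^kx_{mn}^j .$$
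On $T$, both projectors have negative off-diagonal entries and diagonal entries of at least $1/2$. So all terms are nonnegative, and the trace is at least $9|T|/4$. Some eigenvalue then has modulus at least $9/4$, contradicting stability.

2) We have $\partial\Phi/\partial a_n^k=a_n^k+\beta^kf_n^k$, so the first-order conditions are (2). Let $\mathbf X=\mathrm{diag}(\beta^kx_{nm}^k)$. For $\mathbf u$ and $\mathbf w$ in the ranges of $\Pi_n$ and $\Pi_m$, the second-order condition gives
$$\|\mathbf u\|^2+\|\mathbf w\|^2+2\mathbf u^{\rm T}\mathbf X\mathbf w\ge0.$$
Thus $\|\Pi_n\mathbf X\Pi_m\|\le1$. The spectral radius of $\mathbf J_{nm}\mathbf J_{mn}=\Pi_n\mathbf X\Pi_m\mathbf X$ is the square of this norm. ∎

## Appendix C: Proof of Lemma 2

1) Write $g=g_Z(n)$. By (1), A3 and the power budgets, the sum of $f_n^k$ over the stated sub-channels is at most $CKe^{-\eta g}$. By Jensen's inequality, unit power on each of them earns at least
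$$(K/3)\log(1+ce^{\eta g})\ge cK(1+g).$$

2) The lower bound is part 1) with $Z=\mathcal N$. Under weak coupling, $K\ge K\mu_n-K\kappa$ gives $a_n^k\le\mu_n\le5/4$. Hence $f_n^k\le5/16$ and $a_n^k>1/2$ for all $n,k$. It follows that $f_n^k\ge e^{-g_{\mathcal N}(n)}/(2\Lambda)$, which gives the upper bound.

3) For the lower bound, give unit power to the users of a best set $Z$, silence the others, and use the estimate in part 1).

For the upper bound, fix a profile and a sub-channel. Let $Z$ be the set of users whose SINR $q_n=a_n^k/f_n^k$ is at least one. The other users earn at most $N\log2$ in total. For distinct $n,m\in Z$,
$$q_n\le q_nq_m\le(x_{nm}^kx_{mn}^k)^{-1}\le\Lambda^2e^{2\tau_{nm}},$$
and also $q_n\le\Lambda Sa_n^k$. Therefore $\log(1+q_n)\le C+a_n^k+2g_Z(n)$. Summing over users and sub-channels gives at most $CKV_{\max}$. ∎

## Appendix D: Proof of Lemma 3

Let $r\ge1$ and $R\ge6r$. Call a user $z$ *$(r,R)$-isolated* if no user lies at a distance in $[r,R/3]$ from it. Let $\mathcal C(z)$ be the set of users at distance less than $r$ from such a $z$.

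Members of $\mathcal C(z)$ are less than $2r$ apart. For $n\in\mathcal C(z)$ and $m\notin\mathcal C(z)$, we have $d_{nm}\ge d_{zm}/2$. Thus
$$x_{nm}^k\ge\frac{(2r)^{-\alpha}}{\Lambda}\ \text{ within }\mathcal C(z),\qquad F(\mathcal C(z))\le\frac\Lambda S+2^\alpha\Lambda\sum_{m:\,d_{zm}>R/3}d_{zm}^{-\alpha}.\tag{5}$$

Let $M=\max_{0\le t\le\ell}t\,p(t)$. The maximum exists because $p$ is nonincreasing and left-continuous. We first choose a large constant $H\ge5$, depending on $B$, and then choose $C_B$ much larger than $H$.

*Case 1: $N+M\le V_{\rm net}/(4H)$.* Let $Z$ be a $t$-net of value $V_{\rm net}$. We have $t\le\ell$, since otherwise $V(Z)=(1+\ell)|Z|\le N+M$. Put $r=e^{t/\alpha}$. The members of $Z$ with gap at most $H(1+t)$ have total gap at most $H(N+M)$, and we discard them.

Let $z\in Z$ have gap $g>H(1+t)$, and put $R=e^{g/\alpha}\ge6r$. A user within distance $R/3$ of $z$ is farther than $r$ from every other member of $Z$. By maximality of $Z$, it is at distance less than $r$ from $z$. So $z$ is $(r,R)$-isolated, and the sets $\mathcal C(z)$ are disjoint.

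Discard also those $z$ with $|\mathcal C(z)|>\ell/4$, whose total gap is at most $4N$. The remaining members have total gap at least
$$V_{\rm net}-5N-H(N+M)\ge V_{\rm net}/2.$$
By (5) and (1), each of them satisfies $F(\mathcal C(z))\le Ce^{-\eta g}$.

Let $b=t+\log(2^\alpha\Lambda B)$. Since $\ell>H(1+t)$, we can choose $\beta\in\mathcal B$ with $\log\beta\in[b,5b/4]$. Property 1) follows from (5). For large $H$, property 2) holds with $\gamma=\eta g/2\ge B$. These numbers sum to at least $\eta V_{\rm net}/4$.

*Case 2: $N+M>V_{\rm net}/(4H)$.* Then $M\ge V_{\rm net}/(8H)\ge H'N$, where $H'=C_B/(8H)$ is as large as we wish. Let $t$ attain $M$, and let $Z$ be a $t$-separated set of size $p=p(t)$. Then $t\ge H'$ and $N\le tp/H'$. The choice of $t$ also gives
$$p(2t/3)\le3p/2.$$

Put $R=e^{t/\alpha}$ and $r=R^{2/3}$, so that $R\ge6r$. For each $z\in Z$ that is not $(r,R)$-isolated, add to $Z$ one user at a distance in $[r,R/3]$ from $z$. The added users are distinct, and all distances in the enlarged set are at least $r$. So at most $p/2$ users were added, and at least $p/2$ of the original members are isolated. Their sets $\mathcal C(z)$ are disjoint.

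Sum (5) over the isolated members. For each fixed $m$, apply (1) to the sum over $z$, with $\rho=R$. This gives
$$\sum_zF(\mathcal C(z))\le CNe^{-t}\le Ctp\,e^{-t}.$$
At most $p/8$ members therefore have $F(\mathcal C(z))>8Cte^{-t}$. At most $4N/\ell\le4p/H'\le p/8$ have $|\mathcal C(z)|>\ell/4$. We keep the others, of which there are at least $p/4$.

Choose $\beta\in\mathcal B$ with $\log\beta\in[0.7t,0.875t]$. For large $H'$, every kept cluster satisfies
$$\beta x_{nm}^k\ge\frac{e^{t/30}}{2^\alpha\Lambda}\ge B,\qquad\beta F(\mathcal C(z))\le8Cte^{-t/8}\le e^{-t/10}.$$
Take $\gamma=t/10\ge B$. These numbers sum to at least $M/40\ge V_{\rm net}/(320H)$. ∎

## Appendix E: Proof of Theorem 1

**Part 1).** Apply Lemma 3 with $B=3$. If $V_{\rm net}\le C_BN$, take $\beta=1$ and use part 2) of Lemma 2.

Otherwise, take the margin of Lemma 3, and fix a stable RNE and a cluster $\mathcal C_i$. Let
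$$I^k=\frac\Lambda S+\sum_{m\notin\mathcal C_i}a_m^k\max_{n\in\mathcal C_i,\,j}x_{nm}^j .$$
Since $\sum_kI^k\le KF(\mathcal C_i)$, at most $K/4$ sub-channels have $I^k>4F(\mathcal C_i)$. At most $|\mathcal C_i|\le K/4$ sub-channels are the only active sub-channel of some member.

On each of the remaining sub-channels, Lemma 1 allows at most one active member. Let $n$ be that member, or any member if none is active. Then
$$\beta f_n^k\le\beta I^k\le4e^{-\gamma_i}<1\le\mu_n .$$
So $n$ is active, and it earns $\log(\mu_n/(\beta f_n^k))\ge\gamma_i-\log4\ge\gamma_i/2$. There are at least $K/2$ such sub-channels. Hence $\widetilde u\ge(K/4)\sum_i\gamma_i\ge cKV_{\rm net}$.

**Part 2).** Fix an RNE. Call $n$ a *winner* on $k$ if $G^k(f_n^k)<1/2$. A non-winner earns at most $2a_n^k$ on $k$. A winner has $a_n^k>1/2$ and earns at most $a_n^k+h$, where
$$h=h_n^k=\log(1/f_n^k)\in(0,\ \ell+\log\Lambda].$$
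The total power is $NK$, so it suffices to bound the sum of $h$ over all winners and sub-channels by $CKV_{\rm net}$.

*Step 1: Counting winners.* On a sub-channel that has winners, let $t=t(k)$ be their smallest value of $h$. Because $G^k$ is common and nondecreasing, every non-winner $m$ has $f_m^k>e^{-t}$.

Two winners $n,m$ satisfy $e^{-t}\ge f_n^k\ge e^{-\tau_{nm}}/(2\Lambda)$. So the winners are $[t-\log(2\Lambda)]^+$-separated, and by (4) there are at most $CV_{\rm net}/(1+t)$ of them.

Let $H$ be a large constant, and call a winner *deep* if $h>H(1+t+a_n^k)$. The winners that are not deep contribute at most $CKV_{\rm net}$ in total.

*Step 2: A deep winner lies in an isolated cluster.* Let $n$ be deep, and let $m\ne n$ satisfy $\tau_{nm}\le h/2$. Then $m$ is not a winner, since otherwise $e^{-h}\ge e^{-h/2}/(2\Lambda)$.

For every third user $l$, A1 gives $d_{nl}\le d_{nm}+d_{ml}\le2d_{nm}d_{ml}$. Hence $x_{ml}^k\le2^\alpha\Lambda^2e^{\tau_{nm}}x_{nl}^k$. Also $y_m^k\le\Lambda^2y_n^k$. Therefore
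$$e^{-t}<f_m^k\le\Lambda e^{-\tau_{nm}}a_n^k+2^\alpha\Lambda^2e^{\tau_{nm}-h}\le\Lambda e^{-\tau_{nm}}a_n^k+\tfrac12e^{-t}.$$

Let $\sigma$ be the largest $\tau_{nm}$ that is at most $h/2$, with $\sigma=0$ if there is none. In both cases,
$$a_n^k\ge e^{\sigma-t}/(2\Lambda).\tag{6}$$
Since $n$ is deep, (6) implies $\sigma\le h/8$. By definition, no user $m$ has $\tau_{nm}\in(\sigma,h/2]$.

*Step 3: Charging deep winners to nets.* Fix an $s$-net $Z_s$ for every positive integer $s$. Given a deep winner $n$ on $k$, let $s$ be the least integer above $\alpha+\max\{\sigma,2t/\eta\}$. For large $H$, we have $s\le h/4$.

Some $z\in Z_s$ is at distance less than $e^{s/\alpha}$ from $n$, and hence at distance at most $e^{\sigma/\alpha}$. Any other member of $Z_s$ is at distance at least $e^{s/\alpha}>2e^{\sigma/\alpha}$ from $z$. It is thus farther than $e^{\sigma/\alpha}$ from $n$, and so farther than $e^{h/(2\alpha)}$ from $n$. Together with $\sigma\le h/8$ and $h\le\ell+\log\Lambda$, this gives
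$$g_{Z_s}(z)\ge h/3 .$$
We charge the pair $(n,k)$ to $(s,z)$.

Suppose first that $\sigma\le2t/\eta$. Then $s$ depends only on $k$. Two such winners $n,n'$ on $k$ with the same $z$ would have $\tau_{nn'}<s\le h/2$, which Step 2 excludes. These winners therefore contribute at most $3V_{\rm net}$ on each sub-channel.

Suppose next that $\sigma>2t/\eta$. Then $s\le\sigma+\alpha+1$, and (6) gives $a_n^k\ge ce^{(1-\eta/2)s}$. By Remark 1, at most $Ce^{(1-\eta)s}$ users lie within distance $e^{s/\alpha}$ of $z$, and each has total power $K$. So at most $CKe^{-\eta s/2}$ pairs of this kind are charged to $(s,z)$. Their total contribution is at most
$$\sum_{s\ge1}CKe^{-\eta s/2}\cdot3V(Z_s)\le CKV_{\rm net}.\qquad∎$$

## Appendix F: Proof of Theorem 2

1) We have $V_{\max}\le(1+\ell)N\le(1+\ell)V_0$, so Lemma 2 gives the bound. Section IV-C shows that it is attained.

2) For any $Z$, the members with gap at least $t$ form a $t$-separated set. Hence
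$$V_{\max}\le N+\int_0^\ell p(t)\,dt .$$
By (4), the integral is at most $V_{\rm net}\log(1+\ell)$. Using $p(t)\le N$ for $t\le\ell/N$ and (4) for larger $t$, it is also at most $\ell+V_{\rm net}\log N$. Since $\ell\le V_{\rm net}$, we get $V_{\max}\le CLV_{\rm net}$. Now apply Theorem 1 and Lemma 2.

3) Let $\lambda_i=b^{4^i}$ for a large constant $b\ge10$, and let $W=J\,16^J$. For $J<j\le2J$, put $m_j=W/4^j$. Component $j$ is a translate of the following subset of a line:
$$\Big\{s\lambda_j+\sum_{h=0}^{j-1}e_h\lambda_h:\ s\in\{0,\dots,m_j-1\},\ e_h\in\{0,1\}\Big\}.$$
Its diameter is less than $m_j\lambda_j\le\lambda_j^2$. Place the components on one line, more than $\lambda_{2J}$ apart. Set $S=\lambda_{2J}^\alpha$, $x_{nm}^k=d_{nm}^{-\alpha}$ and $y_n^k=1/S$.

All distances are at least $b$, so the network is weakly coupled when $b$ is large. Also $4^J\le N\le W$ and $\ell\asymp16^J$. The users with all $e_h=0$ show that
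$$V_{\max}\ge\sum_jm_j\,\alpha\log\lambda_j\ge cJW .$$

We now show that $V_{\rm net}\le CW$. A $t$-net with $t>\ell$ lies in an $\ell$-net of at least the same value, so consider a $t$-net with $t\le\ell$. Let $r=e^{t/\alpha}$, and let $i\ge0$ be the least integer with $r<\lambda_i$.

The components with at most one net point contribute at most $J(1+\ell)\le CW$. They include all components with $j\le i-2$, whose diameter is below $\lambda_{i-1}\le r$.

Consider a component $j\ge i-1$ with at least two net points. Users that agree in $s$ and in all $e_h$ with $h\ge i-1$ are less than $r$ apart. So the component has at most $m_j2^{j-i+1}$ net points. Each has gap at most $C4^i$, for the following reasons.

- If $j\le i+1$, this follows from the diameter of the component.
- If $j\ge i+2$, changing $e_{i+1}$ gives a user at distance $\lambda_{i+1}>r$. That user is within $r$ of another net point.

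The component thus contributes at most $Cm_j2^{j-i}4^i=CW2^{i-j}$. Summing over $j\ge i-1$ gives $V_{\rm net}\le CW$. Part 2) of Theorem 1 and part 3) of Lemma 2 finish the proof. ∎

## Appendix G: Proof of Theorem 3

By (3), every best response has entries at most $\bar\mu$. By Remark 1, we may replace $\bar\mu$ by an upper bound depending only on $\alpha,D,\Lambda$. Part 3) follows from Lemma 2 with $Z=\mathcal N$, using the sub-channels outside $\mathcal Q$. For the other parts, apply Lemma 3 with $B=2\bar\mu$.

If $V_{\rm net}\le C_BN$, take $\beta=1$. Then $f_n^k\le\bar\mu\kappa$, so $\log(1+a_n^k/f_n^k)\ge ca_n^k$. Every user that has updated earns at least $cK$, and the same holds at every RNE.

Otherwise, take the margin and clusters of Lemma 3, and name one *holder* in each cluster. When all powers are at most $\bar\mu$, two facts hold.

- If the other members of $\mathcal C_i$ are silent on $\mathcal Q$, then the holder has $\beta f_n^k\le\bar\mu e^{-\gamma_i}\le\frac12e^{-\gamma_i/2}$ there. Its best response puts at least $1/2$ on each $k\in\mathcal Q$.
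- If the holder puts at least $1/2$ on each $k\in\mathcal Q$, then every other member has $\beta f_m^k\ge B/2=\bar\mu$ there. Its best response is silent on $\mathcal Q$.

Let $\mathcal S$ be the set of feasible profiles with entries at most $\bar\mu$ in which, on $\mathcal Q$, each holder has power at least $1/2$ and the other cluster members are silent. This set is nonempty, compact and convex, and best responses preserve it. Every profile in it satisfies
$$\widetilde u\ge|\mathcal Q|\sum_i\gamma_i/2\ge cKV_{\rm net}.$$

Brouwer's theorem gives an RNE in $\mathcal S$, which proves part 2). For part 1), let the holder of each cluster be its first member to update. The two facts show that the profile lies in $\mathcal S$ once every user has updated, and that it stays there. ∎

## Appendix H: Proof of Theorem 4

Here constants depend only on $\kappa_0$. Take an optimal profile $\mathbf a^\circ$, with SINRs $q_n^k$. The band splits into three sets of size at most $K/2$, so one such set $\mathcal Q$ carries at least $v^{\rm opt}/3$. Define
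$$E_t=\{(n,k):\ k\in\mathcal Q,\ q_n^k\ge e^t,\ y_n^k\le e^{-t}/4\}.$$
Since $q_n^k\le a_n^{\circ k}/y_n^k$, we have $\log(1+q_n^k)\le a_n^{\circ k}+\log(1+\min\{q_n^k,1/y_n^k\})$. Hence
$$\frac{v^{\rm opt}}3\le CNK+\int_1^\ell|E_t|\,dt\le CNK+\log\ell\cdot\max_{1\le t\le\ell}t|E_t| .$$
For $\beta=1$, every NE has sum rate at least $cNK$, by Jensen's inequality applied to the uniform deviation. By Lemma 1, it therefore suffices to show the following: with margin $\beta=e^t$ on $\mathcal Q$, a minimizer $\mathbf a$ of $\Phi$ has sum rate at least $ct|E_t|$.

Let $P$ be the total power of $\mathbf a$ on $\mathcal Q$. We compare $\mathbf a$ with a profile built in two steps.

First, move each user's power on $\mathcal Q$ evenly to the other sub-channels, obtaining $\mathbf a'$. By (3), all entries stay at most $\bar\mu+2$. Removing power lowers $\Phi$, and the partial derivatives of $\Phi$ outside $\mathcal Q$ are at most $C$. So $\Phi(\mathbf a')\le\Phi(\mathbf a)+CP$.

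Second, suppose that user $n$ has $e_n$ pairs in $E_t$. Multiply $\mathbf a_n'$ by $1-e_n/(8K)$ and put power $1/8$ on each of these pairs, obtaining $\mathbf a''$. Since $\|\mathbf a'_n\|^2\ge K$, the part of $\Phi$ outside $\mathcal Q$ falls by at least $|E_t|/16$.

For $k\in\mathcal Q$, let $\mathbf X^k$ be the gain matrix restricted to the users with $(n,k)\in E_t$. On these users, the positive vector $\mathbf a^{\circ k}$ satisfies $\mathbf X^k\mathbf a^{\circ k}\le\mathbf a^{\circ k}/\beta$. So $\mathbf X^k$ has spectral radius at most $1/\beta$. By symmetry, $\beta\sum_k\mathbf 1^{\rm T}\mathbf X^k\mathbf 1\le|E_t|$. The part of $\Phi(\mathbf a'')$ on $\mathcal Q$ is thus at most
$$\Big(\frac1{128}+\frac1{32}+\frac1{128}\Big)|E_t|=\frac3{64}|E_t| .$$

Therefore $\Phi(\mathbf a)\le\Phi(\mathbf a'')\le\Phi(\mathbf a)+CP-|E_t|/64$, which gives $P\ge c|E_t|$.

Finally, an active pair with $k\in\mathcal Q$ has $a_n^k+\beta f_n^k\le\bar\mu$. By concavity,
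$$\log\Big(1+\frac{a_n^k}{f_n^k}\Big)\ge\log\Big(1+\frac{\beta a_n^k}{\bar\mu}\Big)\ge\frac{a_n^k}{\bar\mu}\log(1+\beta).$$
The sum rate is at least $Pt/\bar\mu\ge ct|E_t|$. ∎
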